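# How Much Independence Does Online Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Batch regularized least squares attains the rate $t^{-1/2}$ as soon as the examples are pairwise independent. We determine what the online algorithm with step size $t^{-\theta}$ attains when any $k$ of the examples are independent. Put $m=\lfloor k/2\rfloor$. Almost sure convergence, and asymptotic equivalence of the averaging process to the batch solution, are each guaranteed if and only if $\theta>1/(m+1)$. For $k\ge4$ the worst root mean square error of the average has exact order $t^{-1/2}+t^{-(m+1)\theta/2}$. For $k=2,3$ it has order $t^{-\theta/2}$, so that averaging gains nothing, while the worst mean error has order $t^{-1/2}+t^{-\theta}\log t$. The lower bounds hold for every nondegenerate learning problem.

**Index Terms—** Online learning, limited independence, stochastic approximation, averaging process, reproducing kernel Hilbert space.

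## I. INTRODUCTION

Consider examples $z_t=(x_t,y_t)$ with a common law $\rho$, and a reproducing kernel Hilbert space $\mathscr H_K$. For $\lambda>0$, let $f_\lambda^*$ minimize $\int(f(x)-y)^2d\rho+\lambda\|f\|_K^2$. Batch learning estimates $f^*_\lambda$ by $f_{\lambda,\mathbf z}$, the minimizer obtained when $\rho$ is replaced by the empirical measure of $z_1,\dots,z_t$. The online algorithm of Smale and Yao [1] and its averaging process are

$$f_{t+1}=f_t-\frac{\gamma_t}{C_K^2+\lambda}\big((f_t(x_t)-y_t)K_{x_t}+\lambda f_t\big),\qquad \bar f_t=\frac1t\sum_{s=1}^tf_s. \tag{1}$$

Here $K_x=K(x,\cdot)$, $C_K^2=\max_xK(x,x)$, $f_1=0$, and $\gamma_t=t^{-\theta}$ with $\theta\in(0,1)$.

For independent examples and fixed $\lambda$, Yao [2] showed that every such $\theta$ works. The iterates converge almost surely even when $\sum\gamma_t^2=\infty$, and $\bar f_t$ has the batch rate $t^{-1/2}$. One of the bounds in [2], its Theorem B\*, comes from a second moment alone. The corresponding batch computation needs only pairwise independence. The online computation, however, obtains orthogonality from a reversed martingale, and so uses the joint law of the whole sample. Is this a feature of the proof or of the algorithm? More precisely, *how much independence does the online algorithm need in order to be as good as batch learning?*

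Suppose that any $k$ examples are independent, and put $m=\lfloor k/2\rfloor$. We show that the answer is the condition

$$\sum_t\gamma_t^{\,m+1}<\infty .$$

Thus square summability is exactly what pairwise independence requires, and every two further degrees of independence raise the exponent by one. We also find the exact order of the worst error of $\bar f_t$:

| | mean error | root mean square error |
|---|---|---|
| $k=2,3$ | $t^{-1/2}+t^{-\theta}\log t$ | $t^{-\theta/2}$ |
| $k\ge4$ | $t^{-1/2}+t^{-(m+1)\theta/2}$ | $t^{-1/2}+t^{-(m+1)\theta/2}$ |

In mean square, no $\theta\in(0,1)$ guarantees the batch rate when $k=3$, whereas every $\theta\ge1/3$ does when $k=4$.

The efficiency of averaging goes back to Ruppert, Polyak and Juditsky (see [3]). Sharp finite-sample forms are now known for independent and Markovian data [4]–[7]. For almost sure convergence, conditions of the form $\sum\gamma_t^p<\infty$ are known for martingale noise with finitely many moments [8], [9]. These results control the noise conditionally on the past. That is impossible here, since $k$ examples may determine all the others. The closest results without such control are those of Györfi and Walk [10] for ergodic data, and the pathwise theorem of Kouritzin and Sadeghi [11]. In finite dimension the latter gives almost sure convergence for pairwise independent data when $\theta>1/2$. Random walks with $k$-wise independent steps are studied in [12], [13], where pairwise and four-wise independence also behave differently. To our knowledge, the thresholds and exact rates above are new.

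Section II states the results, and Section III deduces them from theorems on linear stochastic approximation. Section IV decomposes the remainder by degree. Sections V and VI contain the upper and lower bounds for the average. Section VII lists open problems, and the Appendix treats an elementary recursion.

## II. MAIN RESULTS

Let $\mathscr X\subseteq\mathbb R^d$ be compact, let $K$ be a Mercer kernel on it, and let $y$ be bounded under $\rho$. Write $f_\rho(x)=\mathbb E[y\mid x]$. A *$k$-wise independent sample* is a sequence $(z_t)$ any $k$ terms of which are independent with law $\rho$. Throughout, $k\ge2$ and $m=\lfloor k/2\rfloor$. Define

$$\mathscr R_{k,p}(t)=\sup\big(\mathbb E\|\bar f_t-f^*_\lambda\|_K^p\big)^{1/p},$$

where the supremum is over all $k$-wise independent samples. Constants $c,C>0$, and those implied by $\asymp$, may depend on $K,\rho,\lambda,\theta,k$. They never depend on $t$ or on the joint law of the sample.

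The theorems of this section assume the following condition, which is used only for lower bounds.

**Nondegeneracy Condition.**

- A. The labels are noisy: $\mathbb E[(y-f_\rho(x))^2K(x,x)]>0$.
- B. There is no $g\in\mathscr H_K$ such that $K_x\in\{g,-g\}$ almost surely.

### A. The Threshold for the Step Size

**Theorem A.** *The following are equivalent.*

1. *$\theta>1/(m+1)$.*
2. *For every $k$-wise independent sample, $\|f_t-f_\lambda^*\|_K\to0$ almost surely.*
3. *For every $k$-wise independent sample, $\mathbb E\|\bar f_t-f_{\lambda,\mathbf z}\|_K=o(t^{-1/2})$.*

### B. Exact Rates for the Averaging Process

**Theorem B.** *If $k\ge4$, then as $t\to\infty$,*

$$\mathscr R_{k,1}(t)\asymp\mathscr R_{k,2}(t)\asymp t^{-1/2}+t^{-(m+1)\theta/2}.$$

**Theorem C.** *If $k\in\{2,3\}$, then as $t\to\infty$,*

$$\mathscr R_{k,1}(t)\asymp t^{-1/2}+t^{-\theta}\log t,\qquad \mathscr R_{k,2}(t)\asymp t^{-\theta/2}.$$

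*Remark 2.1:* Suppose $k\ge4$ and $\theta>1/(m+1)$. Theorem 3.2 below shows that $t\,\mathbb E\|\bar f_t-f^*_\lambda\|_K^2$ has the same limit as for independent examples. So four-wise independence preserves the Polyak–Juditsky constant for all $\theta>1/3$.

*Remark 2.2:* Let $\rho$ be uniform on $2^b$ stored examples. Evaluating a random cubic polynomial over a binary field with at least $\max(t,2^b)$ elements gives $t$ four-wise independent indices. Hence for $\theta>1/3$ that constant is attained with $O(b+\log t)$ random bits in place of $bt$.

### C. Comparison with Batch Learning

Put $\sigma_\lambda^2=\mathbb E\|(y-f^*_\lambda(x))K_x-\lambda f^*_\lambda\|_K^2$. By (3) below, every pairwise independent sample satisfies

$$\big(\mathbb E\|f_{\lambda,\mathbf z}-f^*_\lambda\|_K^2\big)^{1/2}\le\frac{\sigma_\lambda}{\lambda\sqrt t}.$$

The slower rates in Theorems B and C are therefore caused by the algorithm, and not by a lack of information in the data.

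## III. LINEAR STOCHASTIC APPROXIMATION UNDER LIMITED INDEPENDENCE

Let $W$ be a separable Hilbert space, $A(z)$ a self-adjoint operator on $W$, and $B(z)\in W$. Put

$$\hat A=\mathbb EA(z),\quad \tilde A(z)=A(z)-\hat A,\quad w^*=\hat A^{-1}\mathbb EB(z),\quad Y(z)=A(z)w^*-B(z).$$

**Finiteness Condition.** For some $\alpha>0$ we have $\alpha I\le A(z)\le I$. Moreover, $\|B(z)\|$ and the Hilbert–Schmidt norm $\|\tilde A(z)\|_{HS}$ are bounded.

We assume this condition from now on. Write $A_t=A(z_t)$, and similarly for $\tilde A$, $B$ and $Y$. Let $w_1=0$ and $w_{t+1}=w_t-\gamma_t(A_tw_t-B_t)$. The *remainder* $r_t=w_t-w^*$ satisfies

$$r_{t+1}=(I-\gamma_tA_t)r_t-\gamma_tY_t. \tag{2}$$

A bar denotes the average over times $1,\dots,t$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Put $\delta_t=\bar r_t+\hat A^{-1}\bar Y_t$.

*Theorem 3.1:* For $2m$-wise independent samples, $\|r_t\|_{2m}\le Ct^{-\theta/2}$, and $r_t\to0$ almost surely if $\theta>1/(m+1)$. If $\theta\le1/(m+1)$ and $\mathbb E\|Y\|^2>0$, some $(2m+1)$-wise independent sample has $\mathbf{Prob}\{r_t\to0\}=0$.

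*Theorem 3.2:* Uniformly over $2m$-wise independent samples,

$$\|\delta_t\|_2\le Ct^{-(m+1)\theta/2}+o(t^{-1/2})\quad\text{if } m\ge2,$$

$$\|\delta_t\|_1\le Ct^{-\theta}\log t+o(t^{-1/2})\quad\text{if } m=1.$$

*Theorem 3.3:* Suppose $\tilde A(z)Y(z')\ne\tilde A(z')Y(z)$ on a set of positive $\rho\otimes\rho$ measure. Then the following hold for all large $t$.

1. For some $(2m+1)$-wise independent sample, both $\|\bar r_t\|_1$ and $\|\delta_t\|_1$ are at least $ct^{-(m+1)\theta/2}-Ct^{-3/4}$. A single sample achieves this for infinitely many $t$.
2. For some three-wise independent sample, $\|\bar r_t\|_2\ge ct^{-\theta/2}$.
3. For some three-wise independent sample, $\|\bar r_t\|_1\ge ct^{-\theta}\log t-Ct^{-3/4}$.

### A. Proofs of Theorems A, B and C

Take $W=\mathscr H_K$ and

$$A(z)f=\frac{f(x)K_x+\lambda f}{C_K^2+\lambda},\qquad B(z)=\frac{yK_x}{C_K^2+\lambda}.$$

Then $w_t=f_t$ and $w^*=f^*_\lambda$. The Finiteness Condition holds with $\alpha=\lambda/(C_K^2+\lambda)$, since $f\mapsto f(x)K_x$ has Hilbert–Schmidt norm $K(x,x)$.

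We check the hypothesis of Theorem 3.3. Suppose that $\tilde A(z)Y(z')=\tilde A(z')Y(z)$ almost everywhere. The left side does not involve $y$, so subtracting the conditional mean in $y$ gives $(y-f_\rho(x))\tilde A(z')K_x=0$. By Condition A, there is an $x$ in the support of the input distribution with $K(x,x)>0$ and $\tilde A(z')K_x=0$ for almost all $z'$. This says that $K(x,x')K_{x'}$ is almost surely a fixed function $g$. Evaluating at $x$ gives $K(x,x')^2=g(x)$, which is positive by continuity of $K$. Hence $K_{x'}=\pm g/\sqrt{g(x)}$, contradicting Condition B.

The batch solution is $\bar A_t^{-1}\bar B_t$, so

$$f_{\lambda,\mathbf z}-f^*_\lambda=-\bar A_t^{-1}\bar Y_t. \tag{3}$$

Under pairwise independence, Cauchy–Schwarz therefore gives

$$\|\bar f_t-f_{\lambda,\mathbf z}-\delta_t\|_1\le\alpha^{-2}\,\mathbb E\big[\|\bar A_t-\hat A\|_{HS}\|\bar Y_t\|\big]\le C/t .$$

As $2m\le k\le2m+1$, Theorem A follows from Theorems 3.1, 3.2 and 3.3-1.

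The upper bounds in Theorems B and C follow from Theorems 3.1 and 3.2 and from $\|\bar Y_t\|_2\le Ct^{-1/2}$. For independent examples, Theorem 3.2 with large $m$ and the central limit theorem give $\|\bar r_t\|_1\ge ct^{-1/2}$. Together with Theorem 3.3, this gives the lower bounds. ∎

## IV. DECOMPOSITION OF REMAINDERS BY DEGREE

Say that a random variable has *degree* $j$ if it is a finite sum of bounded functions, each depending on at most $j$ examples. Write $\mathbb E_0$ for expectation under full independence. For a $2m$-wise independent sample,

$$\mathbb EF=\mathbb E_0F\quad\text{whenever $F$ has degree }2m. \tag{4}$$

We also use Burkholder's inequality [14] in the following form. For martingale differences $d_i$ in a Hilbert space and $p\ge2$,

$$\Big\|\sum_i d_i\Big\|_p^2\le C_p\sum_i\|d_i\|_p^2. \tag{5}$$

The next expansion is due to Aguech, Moulines and Priouret [15]; see also [4], [6]. For $j\ge1$ let $J^j_1=0$ and

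$$J^j_{s+1}=(I-\gamma_s\hat A)J^j_s-\gamma_s\xi^j_s,\qquad \xi^1_s=Y_s,\quad \xi^{j+1}_s=\tilde A_sJ^j_s. \tag{6}$$

Superscripts here are indices. Both $J^j_s$ and $\xi_s^j$ have degree $j$. By (2), the difference $R^j_s=r_s-J^1_s-\dots-J^j_s$ satisfies

$$R^j_{s+1}=(I-\gamma_sA_s)R^j_s-\gamma_s\tilde A_sJ^j_s. \tag{7}$$

By Lemma A.1-1, each of $r_s$, $J^j_s$ and $R^j_s$ is bounded by a constant independent of $s$.

*Proposition 4.1:* For $2m$-wise independent samples, $\|J^j_s\|_{2m}$ and $\|r_s\|_{2m}$ are $O(\gamma_s^{1/2})$. Moreover, for $p=1,2$,

$$t\|\delta_t\|_p\le C\big(t^{\theta/2}+t^{(1-\theta)/2}\big)+C\Big\|\sum_{s\le t}\|J^{m+1}_s\|\Big\|_p. \tag{8}$$

*Proof:* By (4), (5) and the scalar estimate (A-1),

$$\|J^1_s\|_{2m}^2\le C\sum_{i<s}\gamma_i^2\prod_{i<l<s}(1-\alpha\gamma_l)^2\le C\gamma_s .$$

Lemma A.1-3 extends this bound to each $J^j_s$ and to $R^1_s$, hence to $r_s$.

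By (6) and summation by parts,

$$\sum_{s\le t}(\hat AJ^j_s+\xi^j_s)=\sum_{s\le t}\big(s^\theta-(s-1)^\theta\big)J^j_s-t^\theta J^j_{t+1}.$$

The right side has $L^2$ norm at most $Ct^{\theta/2}$. For $2\le j\le m$, we may compute $\mathbb E\|\sum_{s\le t}\xi^j_s\|^2$ under $\mathbb E_0$. There the terms are orthogonal, so this second moment is at most $C\sum_{s\le t}\gamma_s\le Ct^{1-\theta}$.

These estimates control $\sum_s(J^1_s+\hat A^{-1}Y_s)$ and $\sum_sJ^j_s$ for $2\le j\le m$. The remaining part of $r_s$ is $J^{m+1}_s+R^{m+1}_s$, and Lemma A.1-2 applied to (7) gives (8). ∎

*Proof of Theorem 3.1, convergence:* The moment bound has just been proved. If $\theta>1/(m+1)$, it gives $\sum_s\gamma_s\|r_s\|^{2m}<\infty$ almost surely.

We also have $\|r_{s+1}-r_s\|\le C\gamma_s$. So if $\|r_s\|\ge2\epsilon$, then $\|r_i\|\ge\epsilon$ for as long as $\sum_{s\le l<i}\gamma_l\le\epsilon/C$. This forces $\sum_{i\ge s}\gamma_i\|r_i\|^{2m}\ge\epsilon^{2m+1}/C$, which is possible for only finitely many $s$. ∎

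## V. ITERATED SUMS AND PROOF OF THEOREM 3.2

The square of $\|J^{m+1}_s\|$ has degree $2m+2$, so (4) does not apply to it. We split each iterated sum into products of two sums of lower degree. After averaging over time, the factor of smaller degree concentrates, and this makes up for the missing independence. The dyadic splitting is borrowed from the proof of Lyons' extension theorem for rough paths [16].

### A. An Estimate Beyond the Order of Independence

On a separable Hilbert space, let $P_i$ be deterministic operators with $\|P_i\|\le1$. Let $\Delta_i=\Delta_i(z_i)$ have mean zero and satisfy $\|\Delta_i\|_{HS}\le1$. For an integer interval $L$, define $X^j_L$ by

$$\prod_{i\in L}(P_i+\zeta\Delta_i)=\sum_{j\ge0}\zeta^jX^j_L .$$

In all operator products, later factors stand to the left.

*Lemma 5.1:* Let $(z_i)$ be $2m$-wise independent. The following hold with constants depending only on $m$.

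1. If $m=1$ and $|L|\le n$, then $\mathbb E\|X^2_L\|_{HS}\le Cn\log(2n)$.
2. If $m\ge2$ and $L_1,\dots,L_N$ are disjoint intervals of length $n$, then
$$\mathbb E\Big(\frac1N\sum_{b=1}^N\|X^{m+1}_{L_b}\|_{HS}\Big)^2\le Cn^{m+1}\Lambda,\qquad\Lambda=1+\frac{n^{m/2}}{\sqrt N}.$$

*Proof:* By appending factors with $P_i=I$ and $\Delta_i=0$, we may assume that the intervals have length $n$, a power of two. For $j\ge1$ put $\chi_j(L)=|L|^{-j/2}\|X^j_L\|_{HS}$. Then $\chi_j^2$ has degree $2j$ and is at most $n^j$. Also

$$X^j_L=\sum_{i\in L}X^0_{L\cap(i,\infty)}\,\Delta_i\,X^{j-1}_{L\cap(-\infty,i)} .$$

Under $\mathbb E_0$ this is a martingale sum. By (5) and induction, $\mathbb E_0\chi_j^p\le C_{j,p}$ for every $p$. In addition, $\mathbb E\chi_1^2\le1$.

Let $L^-$ and $L^+$ be the earlier and later halves of $L$. Then

$$X^j_L=\sum_{a=0}^jX^{j-a}_{L^+}X^a_{L^-}, \tag{9}$$

and hence

$$\chi_j(L)\le2^{-j/2}\big(\chi_j(L^-)+\chi_j(L^+)\big)+\sum_{a=1}^{j-1}\chi_{j-a}(L^+)\chi_a(L^-). \tag{10}$$

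For $j\ge2$, $\chi_j$ vanishes on singletons. For $j=2$, the last term in (10) has mean at most one. This proves part 1.

For part 2, let $\operatorname{Av}_\ell$ denote the average over all dyadic subintervals of length $\ell$ of $L_1,\dots,L_N$. Put $U_j(\ell)=\operatorname{Av}_\ell\chi_j^2$.

*Step 1: a product estimate.* Let $a\le m/2$. Let $V$ have degree $2m$, with $0\le V\le n^m$ and $\mathbb EV\le C\epsilon$ for some $\epsilon\le1$. We claim that

$$\mathbb E[U_a(\ell)V]\le C\sqrt\epsilon\,\Lambda. \tag{11}$$

Indeed $U_a^2$ has degree $4a\le2m$. Under $\mathbb E_0$, the variable $U_a$ is an average of at least $N$ independent terms. So (4) gives $\mathbb EU_a\le C$ and $\operatorname{Var}U_a\le C/N$. The claim follows from

$$\mathbb E[U_aV]\le\mathbb EU_a\,\mathbb EV+(\operatorname{Var}U_a)^{1/2}(n^m\,\mathbb EV)^{1/2}.$$

*Step 2: reduction to the middle degree.* Put $F(\ell)=\|\operatorname{Av}_\ell\chi_{m+1}\|_2$. By (10) and Cauchy–Schwarz,

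$$F(2\ell)\le2^{(1-m)/2}F(\ell)+2\sum_{a=1}^m\big(\mathbb E[U_a(\ell)U_{m+1-a}(\ell)]\big)^{1/2}.$$

Since $F(1)=0$ and $2^{(1-m)/2}<1$, it suffices to bound each expectation by $C\Lambda$. Estimate (11) does so whenever one of the two indices is at most $m/2$. The only other case is $m=2j-1$ and $a=j$. There we must prove

$$\mathbb EU_j(\ell)^2\le C\Lambda. \tag{12}$$

*Step 3: proof of (12) for $j\ge3$.* By (10) and Minkowski's inequality,

$$U_j(2\ell)^{1/2}\le2^{1-j/2}U_j(\ell)^{1/2}+\sum_{a=1}^{j-1}Z_a^{1/2},\qquad Z_a=\operatorname{Av}_{2\ell}\big[\chi_{j-a}(L^+)^2\chi_a(L^-)^2\big].$$

Cauchy–Schwarz gives $Z_a^2\le2U_a(\ell)V$, where $V=\operatorname{Av}_{2\ell}[\chi_{j-a}(L^+)^4\chi_a(L^-)^2]$. This $V$ has degree $4j-2a\le2m$, is at most $n^m$, and has bounded mean. Also $a\le m/2$. So (11) gives $\|Z_a^{1/2}\|_4\le C\Lambda^{1/4}$. Taking $L^4$ norms in the recursion and using $2^{1-j/2}<1$ proves (12).

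*Step 4: proof of (12) for $j=2$, $m=3$.* Here the recursion no longer contracts, so we treat each scale separately. For $|L|=\ell$, iterating (9) gives $X^2_L=\sum_{d=1}^{\log_2\ell}S_d(L)$, where

$$S_d(L)=\sum_M P'_M\,X^1_{M^+}X^1_{M^-}\,P''_M .$$

The sum is over the $2^{d-1}$ dyadic subintervals $M$ of $L$ of length $2^{1-d}\ell$, and $P'_M,P_M''$ are deterministic contractions.

Fix $d$. Put $\sigma=\|S_d(L)\|_{HS}/\ell$. Let $q$ be the average of $\chi_1^2$ over the $2^d$ intervals $M^\pm$, and put $\tilde q=q-\mathbb Eq$. Then $\sigma\le q$ and $\mathbb Eq\le1$, so

$$\sigma^2\le\sigma q\le\sigma+q|\tilde q| .$$

Under $\mathbb E_0$ the terms of $S_d(L)$ are independent and centered. Thus $\mathbb E\sigma^2\le2^{-d}$ by (4). The variable $q\tilde q^2$ has degree six and is at most $n^3$. By (4) and (5),

$$\mathbb E[q\tilde q^2]\le(\mathbb E_0q^2)^{1/2}(\mathbb E_0\tilde q^4)^{1/2}\le C2^{-d}.$$

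With $V=\operatorname{Av}_\ell[q\tilde q^2]$, Cauchy–Schwarz gives

$$\operatorname{Av}_\ell\sigma^2\le\operatorname{Av}_\ell\sigma+\big(U_1(2^{-d}\ell)\,V\big)^{1/2}.$$

By (11) with $\epsilon=2^{-d}$, we get $\|\operatorname{Av}_\ell\sigma^2\|_2\le C2^{-d/4}\Lambda^{1/2}$. Minkowski's inequality now yields $\|U_2(\ell)^{1/2}\|_4\le C\Lambda^{1/4}\sum_d2^{-d/8}$, which proves (12). ∎

### B. Proof of Theorem 3.2

Fix a power of two $T$, and put $\gamma=\gamma_T$ and $\beta=1-\alpha\gamma/2$. On $W\oplus\mathbb R$, let $e=(0,1)$ and define, for $i<2T$,

$$P_i(w,a)=\big(\beta^{-1}(I-\gamma_i\hat A)w,\ a\big),\qquad \Delta_i(w,a)=\big(-\gamma_i(\beta^{-1}\tilde A_iw+aY_i),\ 0\big).$$

Since $\gamma_i\ge\gamma/2$, each $P_i$ is a contraction. We identify $W$ with $W\oplus0$. For $T\le s<2T$ and $j\ge1$,

$$J^j_s=\sum_{n\ge1}(1-\beta)\beta^{n-1}\,X^j_{[s-n,s)\cap\mathbb N}\,e. \tag{13}$$

To see this, expand $J^j_s$ as a sum over $i_1<\dots<i_j<s$. A given term occurs in $X^j_{[s-n,s)\cap\mathbb N}\,e$ exactly when $n\ge s-i_1$, and it then carries the extra factor $\beta^{-(s-1-i_1)}$. The weights of these $n$ add up to $\beta^{s-1-i_1}$.

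Take $j=m+1$. The terms with $n>T/2$ contribute at most $(CT)^{m+1}e^{-cT^{1-\theta}}$ to (13), which is negligible. For $n\le T/2$ we have $\|\Delta_i\|_{HS}\le C\gamma$ on the window $[s-n,s)$, so Lemma 5.1 applies after rescaling. Note also that the geometric weights have $q$-th moment at most $C_q\gamma^{-q}$.

If $m=1$, part 1 of the lemma gives $\mathbb E\|J^2_s\|\le C\gamma\log(2T)$. Substituting in (8) proves the theorem in this case.

Let $m\ge2$. Divide $[T,2T)$ into residue classes modulo $n$. Each class gives $N\ge T/(2n)$ disjoint windows, so part 2 of the lemma yields

$$\Big\|\sum_{T\le s<2T}\|X^{m+1}_{[s-n,s)}\|_{HS}\Big\|_2\le CT\gamma^{m+1}\big(n^{(m+1)/2}+n^{3(m+1)/4}T^{-1/4}\big).$$

Put $\kappa=(m+1)\theta/2$. Averaging over $n$ as in (13), we obtain

$$\Big\|\sum_{T\le s<2T}\|J^{m+1}_s\|\Big\|_2\le C\big(T^{1-\kappa}+T^{3/4-\kappa/2}\big).$$

The sum over powers of two $T\le t$ is $O(t^{1-\kappa})$ if $\kappa\le1/2$, and $o(t^{1/2})$ if $\kappa>1/2$. Now apply (8). ∎

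## VI. HIDDEN SIGNS AND PROOFS OF THE LOWER BOUNDS

All our samples are built from random signs $\varepsilon_s\in\{-1,1\}$. Choose functions $g_0,g_1$ with $|g_i|\le1$ and $\int g_i\,d\rho=0$, and deterministic *types* $\iota(s)\in\{0,1\}$. Given the signs and any auxiliary variables used to generate them, draw the $z_s$ independently with laws

$$(1+\varepsilon_sg_{\iota(s)})\,\rho .$$

If the signs are uniform and $k$-wise independent, then $(z_s)$ is a $k$-wise independent sample.

### A. Failure of Almost Sure Convergence

*Proof of Theorem 3.1, divergence:* Take $g_0=g_1=g=\langle Y,u\rangle$, with $u$ chosen so that $|g|\le1$ and $q=\mathbb Eg^2>0$. Let $a_1=1$, $n_b=\lceil a_b^\theta\rceil$ and $a_{b+1}=a_b+n_b$. On each block $\mathcal I_b=[a_b,a_{b+1})$, the steps add up to a number in $[1/2,2]$.

By [17], there is a linear subspace of $\mathbb F_2^n$ with at most $2(2n)^m$ elements whose uniform distribution has $(2m+1)$-wise independent uniform coordinates. Use these distributions for the signs, independently on different blocks. All signs in $\mathcal I_b$ then equal $+1$ with probability at least $cn_b^{-m}$.

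Given that event, $S_b=\sum_{s\in\mathcal I_b}\gamma_sg(z_s)$ has mean at least $q/2$. As $S_b\le2$, it exceeds $q/4$ with conditional probability at least $q/8$. The events $\{S_b>q/4\}$ are independent, and

$$\sum_bn_b^{-m}\ge c\sum_s\gamma_s^{m+1}=\infty .$$

So almost surely infinitely many of them occur. On the other hand, if $r_s\to0$, then (2) gives

$$\sum_{s\in\mathcal I_b}\gamma_sY_s=r_{a_b}-r_{a_{b+1}}-\sum_{s\in\mathcal I_b}\gamma_sA_sr_s\to0,$$

and hence $S_b\to0$. ∎

### B. Accumulation of a Conditional Bias

We turn to Theorem 3.3. Put $D_i=\mathbb E[g_i\tilde A]$ and $\eta_i=\mathbb E[g_iY]$. The hypothesis provides bounded $g_0,g_1$ with $D_1\eta_0\ne D_0\eta_1$. Centering and rescaling them preserves this. Exchanging them if necessary, we have $D_1\eta_0\ne0$. Since $D_1$ is self-adjoint, $D_1^m\eta_0\ne0$ as well. After replacing $g_1$ by $-g_1$ if necessary, the three vectors

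$$v_1=(-1)^{m+1}D_1^m\eta_0,\qquad v_2=D_1\eta_0+\tfrac12(D_0\eta_0+D_1\eta_1),\qquad v_3=D_1\eta_0-D_0\eta_1$$

are all nonzero.

On $W\oplus\mathbb R$ define $\mathbf A(w,a)=(\hat Aw,0)$ and $\mathbf D_i(w,a)=(D_iw+a\eta_i,0)$. For an interval $L$, put

$$Q_L=\prod_{s\in L}\big(I-\gamma_s\mathbf A-\gamma_s\varepsilon_s\mathbf D_{\iota(s)}\big),\qquad \hat Q_L=\prod_{s\in L}(I-\gamma_s\mathbf A).$$

By (2), $Q_{[a,s)}$ maps $(\mathbb E[r_a\mid\varepsilon],1)$ to $(\mathbb E[r_s\mid\varepsilon],1)$.

Let $\tau>0$ be small, and let $t$ be large depending on $\tau$. Until $\tau$ is fixed, constants are independent of it. Choose an integer $n$ with $\tau\le n\gamma_t\le2\tau$; we may take it odd, or a power of two, as needed. Put $p=(m+1)n$ and $N=\lfloor t/(2p)\rfloor$. Divide $(t-Np,t]$ into $N$ *blocks* of length $p$. On a block $\mathcal I$ we have $\gamma_s=\gamma_{\mathcal I}(1+O(\tau))$, where $\gamma_{\mathcal I}\in[\gamma_t,2\gamma_t]$ is its first step.

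The signs will form three mutually independent groups:

- those with $s\le t^{1/4}$, whose joint law is arbitrary;
- those with $t^{1/4}<s\le t-Np$, which are independent and uniform;
- those in the blocks, together with an event $\mathcal E$ given which different blocks are independent.

Write $G_L=\mathbb E[Q_L\mid\mathcal E]-\hat Q_L$.

*Lemma 6.1:* Let $v\ne0$ be fixed and let $t^{-m-1}\le h\le\tau^2$. Suppose that for each block $\mathcal I$ and each initial segment $L\subseteq\mathcal I$,

$$\|G_L\|\le Ch,\qquad G_{\mathcal I}\,e=\kappa_{\mathcal I}v+O(\tau h),\qquad \kappa_{\mathcal I}\ge ch. \tag{14}$$

Then for sufficiently small $\tau$ and all large $t$,

$$\|\mathbb E[\bar r_t\mid\mathcal E]\|\ge c'h/\tau-C't^{-3/4}.$$

*Proof:* Put $u_s=\mathbb E[r_s\mid\mathcal E]$. For $t^{1/4}<s\le t-Np$ we have $u_{s+1}=(I-\gamma_s\hat A)u_s$. By Lemma A.1-2, it follows that $\sum_{s\le t-Np}\|u_s\|\le Ct^{1/4}$.

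Let $u^{(b)}$ be the value of $u_s$ at the start of block $b$. Then $\|u^{(1)}\|\le Ce^{-ct^{1-\theta}}\le h$. By (14) and conditional independence,

$$\|u^{(b+1)}\|\le(e^{-\alpha\tau}+C\tau^2)\|u^{(b)}\|+Ch .$$

So for small $\tau$ we have $\|u^{(b)}\|\le Ch/\tau$ for all $b\le N+1$.

Let $\tau_b\asymp\tau$ be the sum of the steps in block $b$. Using (14) again,

$$u^{(b+1)}-u^{(b)}=-\tau_b\hat Au^{(b)}+\kappa_bv+O(\tau h).$$

Divide by $\tau_b$ and sum over $b$. Since $\tau_b$ is monotone, summation by parts bounds the left side by $Ch/\tau^2$. Hence

$$\Big\|\sum_bu^{(b)}\Big\|\ge\Big\|\hat A\sum_bu^{(b)}\Big\|\ge cNh/\tau-CNh-Ch/\tau^2 .$$

Within block $b$, (14) gives $u_s=u^{(b)}+O(h)$. The result follows, because $Np\ge t/4$ and $N\to\infty$. ∎

### C. Proof of Theorem 3.3

In each construction, the signs outside the blocks are independent and uniform unless stated otherwise.

*Part 1: fixing a product of majorities.* Take $n$ odd. Divide each block into consecutive *cells* $\mathcal C_0,\dots,\mathcal C_m$ of length $n$. The first cell has type $0$ and the others have type $1$. Let $\phi_j$ be the majority sign in $\mathcal C_j$, and put $\Phi=\phi_0\cdots\phi_m$.

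Draw one uniform sign $\Omega$. Given $\Omega$, let the blocks be independent, each with density $1+\Omega\Phi$ relative to uniform signs. The unconditional joint density is

$$\sum_{S\subseteq\{1,\dots,N\},\ |S|\text{ even}}\ \prod_{b\in S}\Phi_b .$$

Every nonconstant term is a product of centered functions on at least $2m+2$ disjoint cells. Any $2m+1$ coordinates miss one of these cells. Hence the signs are $(2m+1)$-wise independent.

Take $\mathcal E=\{\Omega=1\}$. Then

$$G_L=\prod_{j=0}^m\mathbb E_0[\phi_jQ_{L\cap\mathcal C_j}].$$

For an initial segment $M$ of a cell of type $i$, telescoping gives

$$Q_M-\hat Q_M=-\sum_{s\in M}\gamma_s\varepsilon_s\,\hat Q_{M\cap(s,\infty)}\mathbf D_iQ_{M\cap(-\infty,s)} .$$

The operator multiplying $\gamma_s\varepsilon_s$ depends only on earlier signs and equals $\mathbf D_i+O(\tau)$. By orthogonality, replacing it by $\mathbf D_i$ causes an error of $O(\tau\gamma_t\sqrt n)$ in $L^2$. Moreover, for $s$ in the cell,

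$$\nu:=\mathbb E_0[\phi_j\varepsilon_s]=n^{-1}\,\mathbb E_0|\varepsilon_1+\dots+\varepsilon_n|\asymp n^{-1/2}.$$

Therefore

$$\mathbb E_0[\phi_jQ_M]=-\nu\Big(\sum_{s\in M}\gamma_s\Big)\mathbf D_i+O\big(\tau^2/\sqrt n\big).$$

Multiplying $m+1$ such factors gives (14) with $h=(\tau/\sqrt n)^{m+1}$ and $v=v_1$.

Now fix $\tau$. Since $n\asymp t^\theta$ and $\mathbf{Prob}(\mathcal E)=1/2$, Lemma 6.1 gives the bound for $\|\bar r_t\|_1$. Each single sign is still uniform given $\mathcal E$. So $\mathbb E[\bar Y_t\mid\mathcal E]=0$, and the same bound holds for $\|\delta_t\|_1$.

To obtain infinitely many $t$, use independent copies of the construction at times $t_i$ with $t_{i+1}\ge t_i^4$. This is allowed because the signs up to time $t^{1/4}$ were arbitrary.

*Part 2: a rare event on which every block is constant.* Take $m=1$, with the same cells and types, and let $2n=2^d$. Index the positions in each block by $a\in\mathbb F_2^d$. Draw one uniform $\omega\in\mathbb F_2^d$ and independent uniform signs $\zeta_b$. Give position $a$ of block $b$ the sign $\zeta_b(-1)^{\omega\cdot a}$.

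A product of one, two or three distinct signs either meets some block an odd number of times, or is a pair within one block. Its mean is zero because of $\zeta_b$ in the first case, and because of $\omega$ in the second. So the signs are three-wise independent.

Let $\mathcal E=\{\omega=0\}$. Then $G_L$ consists of those terms of the expanded product that have a positive even number of factors $\gamma_s\mathbf D_{\iota(s)}$. Hence $\|G_L\|\le C\tau^2$, and

$$G_{\mathcal I}=(n\gamma_{\mathcal I})^2\big(\tfrac12\mathbf D_0^2+\mathbf D_1\mathbf D_0+\tfrac12\mathbf D_1^2\big)+O(\tau^3).$$

This is (14) with $h=\tau^2$ and $v=v_2$. For fixed small $\tau$, Lemma 6.1 gives $\|\mathbb E[\bar r_t\mid\mathcal E]\|\ge c$. Thus

$$\|\bar r_t\|_2^2\ge c^2\,\mathbf{Prob}(\mathcal E)=\frac{c^2}{2n}\asymp t^{-\theta}.$$

*Part 3: correlations from the Hilbert matrix.* This construction combines two known ideas. The Hilbert matrix produces the logarithm in Menshov's examples of orthogonal series [18], and a bias in second iterated integrals produces a drift along a commutator [19].

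Take $m=1$ and number the positions in each block from $1$ to $2n$. Even positions have type $0$ and odd positions have type $1$. Define a symmetric matrix by

$$H_{ij}=H_{ji}=\frac1{4(j-i)}\quad(i\text{ even},\ j\text{ odd}),$$

with all other entries zero. Hilbert's inequality gives $\|H\|\le\pi/4<1$.

Draw one uniform sign $\Omega$. Given $\Omega$, take independent Gaussian vectors $N(0,I+\Omega H)$ on the blocks, and use the signs of their coordinates. Within a block, odd products have conditional mean zero, and for $i\ne j$,

$$\mathbb E[\varepsilon_i\varepsilon_j\mid\Omega]=\Omega\,\tfrac2\pi\arcsin H_{ij}.$$

As in Part 2, the signs are three-wise independent.

Let $\mathcal E=\{\Omega=1\}$ and $h=\tau^2n^{-1}\log n$. Use the notation of Lemma 5.1 with $P_s=I-\gamma_s\mathbf A$ and $\Delta_s=-\gamma_s\varepsilon_s\mathbf D_{\iota(s)}$. Sorting terms by the position of their third factor $\Delta$ gives

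$$Q_L=\hat Q_L+X^1_L+X^2_L+\sum_{s\in L}Q_{L\cap(s,\infty)}\,\Delta_s\,X^2_{L\cap(-\infty,s)} .$$

Lemma 5.1-1, applied to the signs, gives $\mathbb E[\|X^2_M\|\mid\mathcal E]\le2\,\mathbb E\|X^2_M\|\le Ch$ for every interval $M$ in a block. So the last sum has conditional mean $O(\tau h)$. Also $\mathbb E[X^1_L\mid\mathcal E]=0$. In particular, $\|G_L\|\le Ch$.

It remains to compute $\mathbb E[X^2_{\mathcal I}\mid\mathcal E]$. Put $c_d=\frac2\pi\arcsin\frac1{4d}\asymp1/d$. Pairs at even distance contribute nothing. A pair at odd distance $d$ contributes

- $c_d\gamma_{\mathcal I}^2(\mathbf D_1\mathbf D_0+O(\tau))$ if its earlier position is even;
- $-c_d\gamma_{\mathcal I}^2(\mathbf D_0\mathbf D_1+O(\tau))$ if its earlier position is odd.

There are $n+O(d)$ pairs of each kind, and $\sum_{d<2n,\ d\text{ odd}}c_d\asymp\log n$. For large $t$ this gives (14) with $v=v_3$. Fixing $\tau$ and applying Lemma 6.1 completes the proof. ∎

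## VII. CONCLUSION AND OPEN PROBLEMS

For $k$-wise independent examples, the condition $\sum\gamma_t^{\lfloor k/2\rfloor+1}<\infty$ characterizes both guaranteed almost sure convergence and guaranteed equivalence of the averaging process to batch learning. Slowly decreasing steps thus require more independence, while the batch rate needs only pairs.

Three questions remain.

1. Our rates are exact in $t$ for fixed $\lambda$, and we have not determined how the constants depend on $\lambda$. What are the joint rates as $\lambda\to0$?
2. Our worst samples are nonstationary and are designed for the given step size. Can stationary samples, or standard polynomial hash families, be equally bad?
3. Do the same thresholds hold for smooth, strongly convex losses that are not quadratic?

## APPENDIX A: ESTIMATES FOR A LINEAR RECURSION

Let $q>0$. For nonnegative numbers $a_s$,

$$a_{s+1}\le(1-\alpha\gamma_s)a_s+C\gamma_s^{1+q}\ \text{ for all }s\quad\Longrightarrow\quad a_s=O(\gamma_s^q). \tag{A-1}$$

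Indeed $\gamma_{s+1}^q\ge(1-\alpha\gamma_s/2)\gamma_s^q$ for large $s$, because $\theta<1$. From that point on, the bound $a_s\le C'\gamma_s^q$ propagates by induction for any $C'\ge2C/\alpha$.

*Lemma A.1:* Let $u_{s+1}=(I-\gamma_sH_s)u_s+\gamma_sv_s$, where $H_s$ and $v_s$ may be random, $\alpha I\le H_s\le I$, and $\|u_1\|,\|v_s\|\le C_0$. Then:

1. $\|u_s\|\le C_0/\alpha$;
2. $\sum_{s\le t}\|u_s\|\le C+C\sum_{s\le t}\|v_s\|$;
3. if $p\ge1$ and $\|v_s\|_p=O(\gamma_s^{1/2})$, then $\|u_s\|_p=O(\gamma_s^{1/2})$.

*Proof:* We have $\|u_{s+1}\|\le(1-\alpha\gamma_s)\|u_s\|+\gamma_s\|v_s\|$. Part 1 follows by induction, and part 3 follows from (A-1). Dividing by $\gamma_s$ and summing by parts gives

$$\alpha\sum_{s\le t}\|u_s\|\le\sum_{s\le t}\big(s^\theta-(s-1)^\theta\big)\|u_s\|+\sum_{s\le t}\|v_s\|.$$

Since $s^\theta-(s-1)^\theta\le\alpha/2$ for all but finitely many $s$, part 2 follows from part 1. ∎
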